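# Learning Small Syntactic Monoids is Hard even from Complete Samples: Tight Bounds on Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A smallest deterministic finite automaton consistent with a sample can be found in polynomial time once the sample labels every word up to some length. We prove that, unless P = NP, this fails for syntactic monoids, and we determine how well the smallest consistent monoid can be approximated in the worst case. Consider a sample that labels all but $k$ of the $N$ binary words of length at most $\ell$. The syntactic monoid of its positive traces is within a factor $O(\log N+k\log^2N)$ of the optimum. For $k=0$, it is NP-hard to achieve a factor $c\log N$, for some constant $c>0$. For $k\le N^\delta$ and any fixed $0<\varepsilon<\delta<1$, it is NP-hard to achieve a factor $N^{\delta-\varepsilon}$, even when a consistent automaton with $O(\log^2N)$ states is supplied. Both lower bounds also hold for merging states in the interfix-graph. Finally, on complete samples it is NP-hard to tell whether demanding a star-free hypothesis enlarges the monoid by a constant factor or by $\Theta(\log N)$, the largest factor possible.

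## 1. Introduction

Syntactic monoids describe the same languages as deterministic finite automata (**DFA**). Unlike a **DFA**, a monoid can extend a trace at both ends, and it shows directly whether its language is star-free. With this motivation, Dieck and Verwer (2023) proposed learning monoids by merging states in the interfix-graph (**IG**), which has one state for each factor of the sample. Their models were large. On the *stamina* data, merging reduced the **IG** by factors between 3.8 and 9.2, while it reduced the prefix tree by factors between 27 and 371. They suggested two remedies: better merging strategies, and a higher proportion of labelled states.

For **DFA** the second remedy is known to work. Finding a smallest consistent **DFA** is hard in general, but easy when the sample is *complete*, meaning that it labels all words up to some length (Trakhtenbrot and Barzdin, 1973). The **IG** is itself an automaton over a doubled alphabet, so one might expect the same for monoids.

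We show that monoids behave differently. A merge in the **IG** can be carried to the right, up to the longest words of the sample, and meet another merge that was carried to the left. Such collisions suffice to hide a graph colouring problem in a sample with no missing label. The resulting lower bound matches, up to a constant factor, the guarantee of a learner that does not generalise at all.

We first review related work and fix notation. We then analyse this rote learner and prove the lower bounds. Throughout, $N$ is the number of binary words of length at most $\ell$, and $k$ of them are absent from the sample.

Our contributions are the following:

- Proving that, unless P = NP, the best polynomial-time approximation ratio for the smallest monoid consistent with a complete binary sample is $\Theta(\log N)$ (Theorems 4 and 7).
- Proving that on these samples it is NP-hard to distinguish a constant cost of star-freeness from a logarithmic one (Theorem 8).
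- Proving that, unless P = NP, the best ratio for $k\le N^\delta$ is $N^\delta$ up to a factor $N^\varepsilon$, for all fixed $0<\delta<1$ and $\varepsilon>0$. This holds even if every state of the **IG** is labelled and a very small consistent **DFA** is given (Theorems 4 and 14).

### 1.1. Related Work

Gold (1978) proved that finding a smallest consistent **DFA** is NP-hard, and Angluin (1978) extended this to nearly complete samples. Pitt and Warmuth (1993) ruled out approximation within any polynomial of the optimum, unless P = NP. Chalermsook et al. (2014) used graph products to obtain an almost linear hardness factor in the sample size, under randomised reductions. Dumitru et al. (2026) proved hardness for prefix-closed samples. All these results need missing labels, since complete samples are solved exactly in polynomial time (Trakhtenbrot and Barzdin, 1973; Câmpeanu et al., 2001).

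For monoids, Dieck and Verwer (2023) study identification in the limit and give no guarantee on the size of the hypothesis for a given sample. Kuriyama (2026) reduces graph colouring to a different compression problem, whose input is a syntactic monoid. We know of no earlier bounds on approximating the smallest consistent monoid.

Several of our tools are standard. The view of state merging as graph colouring appears in Coste and Nicolas (1997). We start from the hardness of colouring due to Feige and Kilian (1998) and Zuckerman (2007). Section 4.3 amplifies it by graph products, in the spirit of Chalermsook et al. (2014). The main new construction is the one for complete samples in Section 4.2.

## 2. Definitions and Notation

A word $u$ is an *interfix* of $w$ if $w=puq$, and $(p,q)$ is then a *context*. We write $u\equiv_Lv$ if $puq\in L\iff pvq\in L$ for all $p,q$. The syntactic monoid of $L$ is $M(L)=\Sigma^*/{\equiv_L}$. A finite monoid is *aperiodic* if it satisfies $x^e=x^{e+1}$ for all large $e$. A regular language is star-free exactly when its syntactic monoid is aperiodic (Schützenberger, 1965). In particular, finite languages have aperiodic syntactic monoids. Logarithms written $\log$ have base 2.

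**Definition 1 (Sample)** *A sample $S$ is a nonempty finite set of words, called traces, each labelled positive or negative. The set of positive traces is $S^+$. The set of interfixes of traces is $I(S)$, and these are the states of the **IG**. An $(\ell,k)$-sample consists of all words of length at most $\ell$, except for $k$ missing words. It is complete if $k=0$.*

**Definition 2 (Consistent Monoid)** *A language is consistent with $S$ if it contains the positive traces and no negative trace. A morphism $h:\Sigma^*\to M$ is consistent with $S$ if no positive trace has the same image as a negative trace. We denote by $\mu(S)$ the least size of a monoid with a consistent morphism, and by $\mu^*(S)$ the least size of an aperiodic one.*

If $h$ is consistent, then so is the language $h^{-1}(h(S^+))$, whose syntactic monoid is a quotient of a submonoid of $M$. Hence $\mu(S)$ is also the least value of $|M(L)|$ over consistent languages $L$, and $\mu^*(S)$ is the least value over star-free ones.

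**Definition 3 (Merging)** *A merging of $S$ is an equivalence relation $\approx$ on $I(S)$ with two properties:*

- ***deterministic**: if $u\approx v$ and both $puq$ and $pvq$ belong to $I(S)$, then $puq\approx pvq$;*
- ***consistent**: no positive trace is equivalent to a negative trace.*

*We denote by $\sigma(S)$ the least number of classes of a merging.*

Every run of a state-merging algorithm on the **IG** produces a merging. The algorithm enforces determinism for one-letter contexts, and longer contexts follow by induction. Every consistent morphism also induces a merging, so

$$\sigma(S)\le\mu(S)\le\mu^*(S).$$

Our approximation results bound $\sigma$ from below and $\mu$ or $\mu^*$ from above. They therefore apply whether the learner has to output a monoid or only a merged **IG**.

## 3. Rote learning

The *rote learner* outputs $M(S^+)$, the syntactic monoid of the finite set of positive traces. It runs in time polynomial in the total length of $S$. It lists the interfixes of positive traces, groups them by their sets of accepting contexts, and adds one class for all other words. The result is aperiodic and has at most $|I(S)|+1$ elements.

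**Theorem 4 (Rote Learner)** *Every $(\ell,k)$-sample $S$ satisfies*

$$|M(S^+)|\le \ell\,\sigma(S)+k\,\frac{\ell(\ell+1)}2+2 .$$

*Over the binary alphabet, the rote learner thus approximates $\sigma$, $\mu$ and $\mu^*$ within a factor $O(\log N+k\log^2N)$.*

**Proof** The empty word and the words longer than $\ell$ account for at most two classes. The nonempty interfixes of missing words account for at most $k\ell(\ell+1)/2$ classes.

Fix a merging with $\sigma(S)$ classes. Let $u\approx v$ be two of the remaining words with $|u|=|v|$, and take any context $(p,q)$. If $|puq|>\ell$, then neither $puq$ nor $pvq$ lies in $S^+$. Otherwise both are traces, because neither can be missing. They are then merged and have the same label. Hence $u\equiv_{S^+}v$, and each length $1,\dots,\ell$ contributes at most $\sigma(S)$ further classes. ■

## 4. Results

### 4.1. Setup of the reductions

We use the following gap form of a theorem of Zuckerman (2007). For every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number $\chi(G)\le n^\eta$ from those with $\chi(G)\ge n^{1-\eta}$.

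For a graph $G$ on $V$, let $G^t$ be the graph on $V^t$ in which two tuples are adjacent if they are adjacent in at least one coordinate.

**Lemma 5 (Graph Gap)** *Fix $0<\eta<1/2$ and an integer $A\ge2$. For graphs whose number of vertices $n$ is a power of $A$, it is NP-hard to distinguish two cases:*

- *the colourable case, $\chi(G)\le n^\eta$;*
- *the uncolourable case, $\chi(G^t)\ge n^{(1-\eta)t}$ for all $t\ge1$.*

We may assume that $n$ is sufficiently large and that $G$ has an edge. We represent a colouring by a map $c:V\to V$ that sends each vertex to a representative of its colour class, so $c(c(v))=c(v)$. It is *proper* if adjacent vertices have different images. The identity map is a proper colouring.

We build samples over a constant alphabet $\Gamma$ and then encode them in binary. Choose $m$ with $|\Gamma|\le2^{m(m+1)}$. Let the morphism $\varphi$ give the letters distinct codewords of the form

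$$1^{m+1}0\,d_0\,0\,d_1\,0\cdots d_m\,0,\qquad d_i\in\{0,1\}^m .$$

Their common length is $w=m^2+3m+3$.

Let $S$ be an $(\ell,k)$-sample over $\Gamma$. Define $\varphi(S)$ as the binary $(w\ell,k)$-sample whose missing words are the encodings of the missing words, and whose positive traces are $\varphi(S^+)$.

**Lemma 6 (Binary Encoding)** *We have $\sigma(\varphi(S))\ge\sigma(S)$ and $\mu^*(\varphi(S))\ge\mu^*(S)$. If $L$ is consistent with $S$, then $\varphi(L)$ is consistent with $\varphi(S)$, and $|M(\varphi(L))|\le2^{2w+2}|M(L)|$.*

Lemmas 5 and 6 are proved in Appendices A and B.

### 4.2. Results on complete data

**Theorem 7 (Complete Samples)** *There is a constant $c_1>0$ such that, given a complete binary sample $S$ with $N$ traces and an integer $T$, it is NP-hard to distinguish*

$$\mu(S)\le T\qquad\text{from}\qquad\sigma(S)>c_1T\log N .$$

*Hence, unless P = NP, neither $\mu$ nor $\sigma$ can be approximated within $c_1\log N$ in polynomial time on these samples.*

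By Theorem 4, a complete sample always satisfies $\mu^*(S)\le\ell\mu(S)+2$. The ratio $\mu^*/\mu$ is a natural measure of how strongly the data speak against star-freeness. The next theorem says that even its two extremes are hard to tell apart.

**Theorem 8 (Cost of Star-freeness)** *There are constants $c_2,c_3>0$ such that, given a complete binary sample $S$ with $N$ traces, it is NP-hard to distinguish*

$$\mu^*(S)\le c_2\,\mu(S)\qquad\text{from}\qquad\mu^*(S)\ge c_3\,\mu(S)\log N .$$

Both theorems follow from one construction. It has $K$ distinguishable behaviours, each realised by words of $b=\log n$ different lengths. A learner that keeps the lengths apart needs about $Kb$ states. A learner that merges long words with shorter ones commits itself to labels just beyond the end of the sample. Honouring those labels with few states requires a good colouring.

#### 4.2.1. Construction

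Take $G$ from Lemma 5 with $\eta=1/4$ and $A=2$. Identify its vertex set $V$ with $\{0,1\}^b$, so that $n=2^b$. We use the alphabet

$$\Gamma=\{0,1,\bullet,\circ,\vdash,\dashv,\#_1,\#_2,\#_3,\mathsf F,\mathsf E,\mathsf Z,\mathsf P\}.$$

For $s\in\{0,1\}^b$, let $s^{(j)}$ be $s$ with its $j$-th bit flipped.

**Definition 9 (Body)** *A body of level $j\in\{1,\dots,b\}$ is a word*

$$B=\ \vdash\alpha\ \#_1\ x\ \#_2\ u\ \#_3\ \beta,\qquad x=s\,i\,v\,v'\,\bullet^j .$$

*Here $\alpha,\beta\in\{0,1\}^{20b}$, $s\in\{0,1\}^b$ and $u=u_1\cdots u_{16}\in V^{16}$. The index $i\in\{1,\dots,16\}$ is written with four bits, and $v,v'$ are adjacent vertices. The body is valid if $u_i\in\{v,v'\}$. For a colouring $c$, put*

$$\tau_c(B)=\begin{cases}s^{(j)}&\text{if }c(u_i)=c(v'),\\ s&\text{otherwise.}\end{cases}$$

*We write $\tau$ for $\tau_{\mathrm{id}}$. The profile of a valid body is $(\alpha,\beta,\tau(B))$.*

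If $B$ is valid and $c$ is proper, then $\tau_c(B)=\tau(B)$. In other words, the colours of $u$ suffice to compute $\tau$ on valid bodies.

There are $K=n^{41}$ profiles, and each occurs at every level. A body of level $j$ has length $59b+8+j$. We set

$$\ell=91b+9 .$$

**Definition 10 (Test Languages)** *A word is well-formed if it has one of the four shapes below. Here $B$ is a body, $y\ge0$, $1\le d\le b$ and $\gamma\in\{0,1\}^{31b}$, while $u$ and $\beta$ range as in Definition 9. The index $r\in\{1,\dots,31b\}$ is written with $b$ bits. For a colouring $c$ and a set $Y\subseteq\mathbb N$, the language $L(c,Y)$ consists of the well-formed words that satisfy the corresponding condition.*

| Shape | Condition |
|---|---|
| $B\,\circ^y\,\mathsf F\,r\dashv$ | $y\in Y$, $B$ is valid, and bit $r$ of $\alpha\,\tau(B)$ is 1 |
| $B\,\circ^y\,\mathsf E\,r\dashv$ | $y\in Y$, $B$ is valid, and bit $r$ of $\beta$ is 1 |
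| $B\,\mathsf Z\,\bullet^{b-d}\,\gamma\dashv$ | bit $d$ of $\tau_c(B)$ is 1 |
| $\mathsf P\,r\,\#_2\,u\,\#_3\,\beta\,\mathsf Z\,\bullet^{b-d}\,\gamma\dashv$ | bit $r$ of $\gamma$ is 1 |

*A bit beyond the end of a string counts as 0.*

Let $Y_\infty=\{0,2,4,\dots\}$ and $Y_\ell=Y_\infty\cap[0,\ell]$. The sample $S_G$ consists of all words over $\Gamma$ of length at most $\ell$, labelled according to $L(\mathrm{id},Y_\infty)$. It can be constructed in time polynomial in $n$.

Words of the first two shapes with $y\le2b$ have length at most $\ell$, and so do all words of the fourth shape. For a body of level $j$, the third shape has length

$$|B\,\mathsf Z\bullet^{b-d}\gamma\dashv|=\ell+1+j-d. \tag{1}$$

Such a word is therefore a trace exactly when $j<d$. The colouring affects only bit $j$ of $\tau_c(B)$. Consequently, **both $L(c,Y_\infty)$ and $L(c,Y_\ell)$ are consistent with $S_G$ for every colouring $c$**, proper or not.

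#### 4.2.2. Upper bounds

**Lemma 11** *If $c$ is proper and has at most $n^{1/4}$ colours, then $|M(L(c,Y_\infty))|=O(K)$. If $c$ is constant, then $|M(L(c,Y_\ell))|=O(Kb)$.*

**Proof** Let $L$ be either language. The words that are not interfixes of words in $L$ form one syntactic class. For $Y_\infty$ we have $\circ^3\equiv_L\circ$. It therefore suffices to count classes of interfixes $f$ of well-formed words with $y\le y_0$, where $y_0=2$ for the first claim and $y_0=\ell$ for the second.

Each such well-formed word has $O(b^2)$ interfixes. The numbers of choices for its fields are

$$\alpha,\beta:\ n^{20}\text{ each},\qquad x:\ O(n^3b),\qquad u:\ n^{16},\qquad\gamma:\ n^{31},\qquad r,d,y:\ O(b)\text{ each}.$$

We distinguish four cases. In the first two, $f$ contains a letter that occurs only once in any well-formed word containing it. This letter and the separators determine which positions of $f$ belong to $\alpha$, $\beta$ and each $u_i$, in every context. Changing bits in these positions does not affect well-formedness.

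- **$f$ contains $\mathsf F$ or $\mathsf E$.** The condition for $\mathsf F$ ignores $\beta$. Replacing the visible bits of $\beta$ by zeros thus preserves the class of $f$. The result is an interfix of a word of the first shape with $\beta=0^{20b}$, and there are at most $n^{20+3+16}b^{O(1)}$ such interfixes. For $\mathsf E$, do the same with $\alpha$.

- **$f$ contains $\mathsf Z$.** The last two conditions ignore $\alpha$ and $\beta$, and depend on $u$ only through its colours. Replace the visible bits of $\alpha$ and $\beta$ by zeros, and each completely visible $u_i$ by $c(u_i)$. This preserves the class of $f$. At most one coordinate of $u$ is cut by the left end of $f$. The result is therefore an interfix of a well-formed word in which $\alpha$ (if present) and $\beta$ are zero, and at most one coordinate of $u$ lies outside the image of $c$. There are at most $16\,n\,(n^{1/4})^{16}$ such $u$. This case thus gives at most $n^{3+5+31}b^{O(1)}$ classes.

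- **$f$ contains none of $\mathsf F,\mathsf E,\mathsf Z$, and lacks $\#_1$ or $\#_3$.** Then $f$ is an interfix of a word of one of the forms
$$\vdash\alpha\#_1x\#_2u,\qquad x\#_2u\#_3\beta\circ^y,\qquad\mathsf Pr\#_2u\#_3\beta,\qquad r\dashv,\qquad\bullet^b\gamma\dashv .$$
There are at most $n^{39}b^{O(1)}$ such words $f$.

- **$f$ contains none of $\mathsf F,\mathsf E,\mathsf Z$, and contains both $\#_1$ and $\#_3$.** Then
$$f=\alpha'\,\#_1\,x\,\#_2\,u\,\#_3\,\beta'\circ^y,$$
where $\alpha'$ is a suffix of $\vdash\alpha$ and $\beta'$ is a prefix of $\beta$. There are $O(n^{40})$ pairs $(\alpha',\beta')$. The fields $x$ and $u$ influence membership only through validity, $\tau$ and $\tau_c$. These three values, together with $\alpha'$, $\beta'$ and $y$, determine the class of $f$.

The first three cases give $n^{39}b^{O(1)}=O(K)$ classes. It remains to count the fourth.

For the first claim, $\tau$ is irrelevant on invalid bodies and equals $\tau_c$ on valid ones. Only one $b$-bit vector matters, and $y\le2$. This gives $O(n^{41})=O(K)$ classes.

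For the second claim, suppose first that $y=0$. The vectors $\tau$ and $\tau_c$ differ in at most one bit, which gives $O(Kb)$ classes. If $y>0$, then $f$ cannot occur in the third shape, so $\tau_c$ is irrelevant. This gives $O(K\ell)=O(Kb)$ further classes. ■

#### 4.2.3. Lower bounds

**Lemma 12** *We have $\sigma(S_G)\ge\min\{Kb/2,\ n^{31}\chi(G^{16})\}$.*

**Proof** Let $\approx$ be a merging. Two valid bodies with different profiles receive opposite labels after appending a suitable $\mathsf Fr\dashv$ or $\mathsf Er\dashv$. Hence merged valid bodies have the same profile.

Call a pair $(\pi,j)$ of a profile and a level *new* if some valid body with profile $\pi$ and level $j$ is not merged with any valid body of a lower level. Bodies witnessing different new pairs lie in different classes. If at least half of the $Kb$ pairs are new, we are done.

Otherwise, match each pair $((\alpha,\beta,s),j)$ with $((\alpha,\beta,s^{(j)}),j)$. This is a perfect matching, so there are two matched pairs of which neither is new. Fix their $\alpha,\beta,s,j$. For $u\in V^{16}$ and $\gamma\in\{0,1\}^{31b}$, put

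$$z_\gamma=\mathsf Z\bullet^{b-j}\gamma,\qquad W(u,\gamma)=\#_2\,u\,\#_3\,\beta\,z_\gamma .$$

If $\gamma$ and $\gamma'$ differ in bit $r$, the context $(\mathsf Pr,\dashv)$ gives $W(u,\gamma)$ and $W(u',\gamma')$ opposite labels. Words with different $\gamma$ are therefore never merged.

Now fix $\gamma$, and suppose that $W(u,\gamma)\approx W(u',\gamma)$ for tuples $u,u'$ that are adjacent in coordinate $i$. Put

$$p=\ \vdash\alpha\,\#_1\,s\,i\,u_i\,u'_i\,\bullet^j,\qquad B=p\,\#_2u\#_3\beta,\qquad B'=p\,\#_2u'\#_3\beta .$$

Both bodies are valid and have level $j$, with $\tau(B)=s$ and $\tau(B')=s^{(j)}$. Since their pairs are not new, there are valid bodies $B_0\approx B$ and $B_0'\approx B'$ of levels below $j$. These have the same profiles as $B$ and $B'$, respectively.

By (1), the words $Bz_\gamma$ and $B'z_\gamma$ have length exactly $\ell$, so they belong to $I(S_G)$. Applying determinism on the right, on the left, and on the right again gives

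$$B_0z_\gamma\ \approx\ Bz_\gamma=p\,W(u,\gamma)\ \approx\ p\,W(u',\gamma)=B'z_\gamma\ \approx\ B_0'z_\gamma .$$

The two outer words are shorter than $\ell$. Appending $\dashv$ to them therefore gives two merged traces. Their labels are bit $j$ of $s$ and bit $j$ of $s^{(j)}$, which differ. This contradicts consistency.

For each of the $n^{31}$ strings $\gamma$, the classes of the words $W(u,\gamma)$ thus form a proper colouring of $G^{16}$. Different $\gamma$ use disjoint sets of classes, and the bound follows. ■

**Lemma 13** *We have $\mu^*(S_G)\ge(K-1)b$.*

**Proof** Let $h$ be a consistent morphism to an aperiodic monoid. Choose one valid body $B$ for each profile other than the all-zero profile. We claim that the elements $h(B\circ^y)$ with $y\in\{0,2,\dots,2b-2\}$ are all distinct.

For different profiles, this follows by appending a suitable $\mathsf Fr\dashv$ or $\mathsf Er\dashv$. For one body, suppose that $h(B\circ^y)=h(B\circ^{y+g})$ with $g>0$. Then $h(B\circ^y)=h(B\circ^{y+eg})$ for all $e\ge0$. For large $e$, aperiodicity gives

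$$h(B\circ^y)=h(B\circ^{y+eg})=h(B\circ^{y+eg+1})=h(B\circ^{y+1}).$$

The profile contains a 1, so some suffix $\mathsf Fr\dashv$ or $\mathsf Er\dashv$ turns $B\circ^y$ into a positive trace. The same suffix turns $B\circ^{y+1}$ into a negative trace, a contradiction. ■

**Proof of Theorems 7 and 8** Let $S=\varphi(S_G)$, using $m=2$. This is a complete binary sample. It is computable in time polynomial in $n$, and $\log N=\Theta(b)$. By Lemma 6, all bounds above transfer to $S$ up to constant factors.

In the colourable case, Lemmas 11 and 13 give

$$\mu(S)=O(K),\qquad\mu^*(S)\ge(K-1)b .$$

In the uncolourable case, $n^{31}\chi(G^{16})\ge n^{43}\ge Kb/2$. The language $L(c,Y_\ell)$ for constant $c$ is finite, and so is its encoding. Lemmas 12 and 11 therefore give

$$Kb/2\le\sigma(S)\le\mu(S)\le\mu^*(S)=O(Kb).$$

Taking $T$ to be a suitable constant multiple of $K$ proves Theorem 7. The ratio $\mu^*(S)/\mu(S)$ is $\Omega(\log N)$ in the first case and $O(1)$ in the second, which proves Theorem 8. ■

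### 4.3. Results on data with missing labels

We now show that the second term in Theorem 4 is also essentially necessary. This difficulty does not come from learning the automaton, since it persists when a very small one is provided.

**Theorem 14 (Missing Labels)** *Fix $0<\delta<1$ and $0<\varepsilon<\delta/2$. Given a binary $(\ell,k)$-sample $S$ with $k\le N^\delta$, it is NP-hard to distinguish*

$$\mu^*(S)\le N^\varepsilon\qquad\text{from}\qquad\sigma(S)\ge N^{\delta-\varepsilon}.$$

*This holds even if every state of the **IG** is labelled and the input includes a consistent **DFA** with $O(\log^2N)$ states.*

**Proof** By decreasing $\delta$ and $\varepsilon$ slightly, we may assume that $\delta$ is rational. Put $\eta=\varepsilon/2$, and choose $t$ so that

$$\frac{6+\eta t}{t+3}\le\varepsilon,\qquad\frac{(1-\eta)t}{t+3}>1-\varepsilon. \tag{2}$$

Then choose $m$ so that $w/m^2<1/\delta$ and $A=2^{m^2}$ satisfies $A+t+1\le2^{m(m+1)}$. The alphabet consists of $A$ digits, separators $\#_1,\dots,\#_t$, and $\bullet$. Take $G$ from Lemma 5 with $n=A^b$ vertices. A vertex is written as $b$ digits, which we also view as $\log n$ bits.

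*The sample.* A word is well-formed if it has the form

$$v\,v'\,r\ U(u),\qquad U(u)=\#_1u_1\cdots\#_tu_t\,\bullet^z .$$

Here $v,v',u_1,\dots,u_t$ are vertices. The pointer $r$, written with $b$ digits, names a coordinate $i$ and a bit position within a vertex.

The padding $z$ is the least integer for which the encoded length $\ell$ of these words is at least $(t+3)(\log n)/\delta$. Without padding, the encoded length is $(w/m^2)(t+3)\log n+O(1)$, which is smaller for large $n$. Hence

$$n^{t+3}\le N^\delta=O(n^{t+3}). \tag{3}$$

A well-formed word is *kept* if three conditions hold:

- the vertices $v$ and $v'$ are adjacent;
- the named bit is 0 in $v$ and 1 in $v'$;
- $u_i\in\{v,v'\}$.

A kept word is positive exactly when the named bit of $u_i$ is 1. The other well-formed words are missing. All remaining words up to the same length are negative. Let $S$ be the binary encoding of this sample.

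At most $n^{t+3}\le N^\delta$ words are missing. They all have length $\ell$, so none is an interfix of a trace, and every state of the **IG** is labelled. A **DFA** can check well-formedness and read the named bit while storing only its position, the pointer and the answer. This takes $O(\log^2N)$ states, and decoding $\varphi$ costs a constant factor.

*The uncolourable case.* Let $u,u'$ be adjacent in coordinate $i$. Choose a bit position in which $u_i$ and $u_i'$ differ, and call these two vertices $v$ and $v'$ so that $v$ has 0 there. With the corresponding pointer $r$, both $vv'rU(u)$ and $vv'rU(u')$ are kept, and their labels differ. Every merging therefore colours $G^t$ properly. By Lemma 6, (2) and (3), for large $n$,

$$\sigma(S)\ge n^{(1-\eta)t}\ge N^{\delta(1-\varepsilon)}\ge N^{\delta-\varepsilon}.$$

*The colourable case.* Let $c$ be a proper colouring with at most $n^\eta$ colours. Let $L$ be the finite language of well-formed words with $c(u_i)=c(v')$. On kept words this condition means $u_i=v'$, so $L$ is consistent.

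Consider an interfix of a well-formed word. If it contains a separator, its position is determined. Replacing each completely visible coordinate of $u$ by its colour representative then preserves its syntactic class. At most two coordinates are cut by its ends. If it contains no separator, it meets at most one coordinate of $u$.

In both cases it is congruent to an interfix of a well-formed word with at most two coordinates outside the image of $c$. There are $O(n^{5+\eta t})$ such words, each with $O(b^2)$ interfixes. All other words lie in one class. By Lemma 6, (2) and (3), for large $n$,

$$\mu^*(S)\le n^{6+\eta t}\le N^\varepsilon. \qquad■$$

**Corollary 15 (Arbitrary Samples)** *Fix $C\ge0$ and $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm outputs, for every binary sample $S$, a consistent monoid or a merging of size $O(\mu^*(S)^C\,|I(S)|^{1-\varepsilon})$.*

**Proof** Choose $\varepsilon'>0$ with $(C+3)\varepsilon'<\varepsilon$. Apply Theorem 14 with parameters $\delta=1-\varepsilon'$ and $\varepsilon'$. In its first case, the output would have size $O(N^{C\varepsilon'+1-\varepsilon})=o(N^{1-2\varepsilon'})$. In its second case, every output has size at least $N^{1-2\varepsilon'}$. The algorithm would distinguish the two. ■

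## 5. Discussion

Unless P = NP, the two remedies suggested by Dieck and Verwer (2023) have precise worst-case limits. No polynomial-time merging strategy guarantees substantially smaller models than rote learning, even if it merges many states at once. More labels do help, since the achievable ratio follows the number of missing words. For **DFA**, this improvement ends in exact optimisation. For monoids, it stops at $\Theta(\log N)$.

The proof of Lemma 12 shows where the difference arises. Its contradiction uses right extensions, left extensions and transitivity together. The ability to extend traces at both ends is therefore also a source of hardness that **DFA** do not have.

Theorem 8 concerns the use of monoids to recognise star-freeness. Checking a given monoid is easy, but the answer describes only that hypothesis. The rote learner, for example, always returns a star-free one. Deciding whether the data favour a hypothesis that is not star-free requires comparing optimal sizes, and even a coarse comparison is NP-hard.

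These are worst-case results about model size. The reductions have large polynomial overhead, and we have not optimised their constants. They do not bound predictive accuracy on benchmark data or exclude good heuristics for it.

Our bounds are also stated in terms of $N$ and the size of the **IG**. For a few long traces, the **IG** can be quadratically larger than the sample, and we leave open the best ratio in terms of total trace length. Even two traces of length $\ell$ can require $\exp(\Omega(\sqrt{\log\ell}))$ automaton states (Xu and Regan, 2026), and hence that many monoid elements. How many monoid elements they can require is a natural next question.

## Appendix A. Graph Powers

This section proves Lemma 5. The argument is standard; compare Lovász (1975) and Linial and Vazirani (1989).

**Proof** Start with an $n_0$-vertex instance of Zuckerman's theorem with parameter $\eta/3$. Add isolated vertices until the number $n$ of vertices is a power of $A$. Then $n_0\le n<An_0$, and the chromatic number is unchanged. This settles the colourable case.

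For a nonempty vertex set $U$, let $a(U)$ be the size of its largest independent subset. Choose $U$ to maximise $\rho=|U|/a(U)$. Removing a largest independent set always removes at least a fraction $1/\rho$ of the remaining vertices. Repeating this colours the graph, so

$$\chi(G)\le\rho\ln n+1\le\rho(1+\ln n).$$

If $\chi(G)\ge n_0^{1-\eta/3}$, it follows that $\rho\ge n^{1-\eta}$ for large $n$.

An independent set of $G^t$ has an independent projection on every coordinate. It therefore contains at most $a(U)^t$ tuples of $U^t$. Hence $\chi(G^t)\ge\rho^t\ge n^{(1-\eta)t}$. ■

## Appendix B. Binary Encoding

This section proves Lemma 6.

**Proof** A merging $\approx$ of $\varphi(S)$ gives a merging of $S$ by relating $y$ and $y'$ whenever $\varphi(y)\approx\varphi(y')$. Likewise, if $h$ is consistent with $\varphi(S)$, then $h\circ\varphi$ is consistent with $S$. This proves the two inequalities. Consistency of $\varphi(L)$ follows because $\varphi$ is injective and multiplies all lengths by $w$.

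In a concatenation of codewords, $1^{m+1}$ occurs only at the beginnings of codewords. Every interfix of length at least $2w$ contains a whole codeword. It can thus be written as $p\,\varphi(y)\,q$, where $y$ is nonempty and $|p|,|q|<w$.

Suppose that $y\equiv_Ly'$, with both words nonempty, and that $p'p\,\varphi(y)\,qq'\in\varphi(L)$. The marker $1^{m+1}$ forces $\varphi(y)$ to be aligned with the codewords. Hence $p'p=\varphi(x)$ and $qq'=\varphi(z)$ for some $x,z$ with $xyz\in L$. Then $xy'z\in L$, so $p'p\,\varphi(y')\,qq'\in\varphi(L)$. By symmetry,

$$p\,\varphi(y)\,q\equiv_{\varphi(L)}p\,\varphi(y')\,q .$$

Long interfixes therefore occupy at most $2^{2w}|M(L)|$ classes. Words shorter than $2w$ occupy fewer than $2^{2w}$ classes, and all remaining words lie in one class. The total is at most $2^{2w+2}|M(L)|$. ■
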